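# Surfaces on which consensus seeking gradient descent flows synchronize every network

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the round sphere in $\mathbb R^3$, the consensus seeking gradient descent flow converges almost globally for every connected network. This paper asks which other closed surfaces have this property. We show that there are many, but that their metrics depend on only finitely many parameters. The disagreement function is free of spurious local minima on all networks if and only if some diffusion driven by conformal vector fields shortens chords in mean square. Arbitrarily close to the sphere, the space of synchronizing surfaces modulo similarity has open subsets that are manifolds of dimension exactly 18. The synchronizing surfaces of revolution that are not oblate are found explicitly. They form a two-parameter family that contains all King–Rosenau sausages, however long.

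## I. Introduction

Agents on a manifold can seek consensus by descending the sum of their squared Euclidean distances to their neighbors [2]. On closed analytic manifolds this always succeeds locally [5]. Whether it succeeds from almost all initial conditions, whatever the network, is a property of the manifold alone. It does on round spheres of dimension at least two [3] and on most Stiefel manifolds [7]. It does not on multiply connected manifolds [4].

Markdahl [1] gives a sufficient condition for hypersurfaces and shows that it forces convexity. For surfaces in $\mathbb R^3$, that condition holds only on round spheres (Proposition 4). The result on ellipsoids in [1] concerns a different protocol, due to Zhu [6], which is linearly conjugate to the flow on the sphere. To our knowledge, no other closed surface in $\mathbb R^3$ is known to synchronize all networks under gradient descent. It is natural to ask whether this property characterizes the sphere.

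This paper shows that it does not, and describes the other surfaces. Theorem 6 replaces the quantifier over all networks by one inequality with finitely many unknown coefficients. It implies that the area form of a synchronizing surface is preserved in the mean by a random Möbius flow. Theorem 9 proves a converse near the sphere and finds that the resulting shapes have 18 degrees of freedom. Theorem 11 treats surfaces of revolution and gives explicit examples far from the sphere.

Sufficiency rests on averaging second variations. This method goes back to Lawson and Simons [8]. It has been applied to harmonic maps [9], to maps from graphs [10], and to consensus [1], [3], [7], and its relation to stochastic flows appears in [11]. In the opposite direction, Cheng [12] constructs convex hypersurfaces that contain stable geodesic nets. Our necessity proof shows that on surfaces a suitable average always exists when there are no spurious minima. It combines convex duality with the classical fact that the identity map of a surface is a stable harmonic map whose Jacobi fields are conformal [13].

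Three points are left open. The criterion is exact for local minima, but we deduce almost global convergence only from its strict form. The oblate members of our explicit family are shown to synchronize only for parameters near $(1,1)$. Finally, all our examples are convex, and we do not know whether this is necessary.

## II. Preliminaries

A *surface* is a compact, connected, real analytic surface $\mathcal M\subset\mathbb R^3$ without boundary. Denote its metric, area form, connection, Gauss curvature and vector valued second fundamental form by $g,\mu,\nabla,K$ and $\mathrm{II}$. Vector fields act on tensors by the Lie derivative. A field $X$ is *conformal* if $Xg=(\operatorname{div}X)g$.

By uniformization, the conformal group of $\mathcal M$ is a Lie group that acts analytically. It is compact unless $\mathcal M$ is diffeomorphic to the sphere $\mathcal S^2$, in which case its identity component is $\mathrm{PSL}_2(\mathbb C)$. A field that is conformal in the sense of distributions solves the Cauchy–Riemann equations, so it agrees almost everywhere with a smooth conformal field.

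For a tangent field $X:\mathcal M\to\mathbb R^3$ of class $H^1$, the Gauss equation and integration by parts give

$$\int\Big(\|dX\|^2-\langle\operatorname{tr}\mathrm{II},\mathrm{II}(X,X)\rangle\Big)\mu=\int\big(\|\nabla X\|^2-K\|X\|^2\big)\mu=\frac12\int\|Xg-(\operatorname{div}X)g\|^2\mu.\tag{1}$$

A field on $\mathcal M$ acts on $\mathcal M^N$ by moving all components at once. Let $D(p,q)=\|p-q\|^2$, and let $\mathcal L=X_0+\sum_{k=1}^mX_k^2$ for smooth fields $X_k$. Then

$$\tfrac12\mathcal LD(p,q)=\|Y_p-Y_q\|^2+\langle p-q,U_p-U_q\rangle,\tag{2}$$

where

$$Y=(X_k)_{k\ge1},\qquad U=b+\sum_{k\ge1}\mathrm{II}(X_k,X_k),\qquad b=X_0+\sum_{k\ge1}\nabla_{X_k}X_k.$$

The vector $U$ is $\mathcal L$ applied to the position vector.

**Definition 1 (AGAS).** A set of equilibria is *almost globally asymptotically stable* if it is Lyapunov stable and attracts all initial conditions outside a set of measure zero.

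## III. Distributed control design

A *network* is a connected graph on $\{1,\dots,N\}$ with edge set $\mathcal E$ and weights $a_{ij}=a_{ji}>0$. Agent $i$ has state $x_i\in\mathcal M$. The disagreement function

$$V(x)=\tfrac12\sum_{\{i,j\}\in\mathcal E}a_{ij}D(x_i,x_j)$$

vanishes exactly on the consensus manifold $\mathcal C=\{x_1=\dots=x_N\}$.

**Algorithm 2 ([1], [2]).** With $n_i$ the unit normal at $x_i$, the gradient descent flow of $V$ is

$$\dot x_i=(I-n_in_i^\top)\sum_{j:\{i,j\}\in\mathcal E}a_{ij}(x_j-x_i).$$

**Definition 3.** A surface is *synchronizing* if $\mathcal C$ is AGAS under Algorithm 2 for every network.

This property is invariant under similarities of $\mathbb R^3$. In terms of the outer normal $n$ and the principal curvatures $\kappa_1,\kappa_2$ at $p$, the sufficient condition of [1] requires

$$\langle n(p),n(q)\rangle^2+(\kappa_1+\kappa_2)\langle p-q,n(p)\rangle\ge1\quad\text{for all }p,q\in\mathcal M.$$

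**Proposition 4.** *The only surfaces that satisfy this inequality are round spheres.*

*Proof.* Let $q\to p$ along each principal direction. The second order terms give $\kappa_1(\kappa_2-\kappa_1)\ge0$ and $\kappa_2(\kappa_1-\kappa_2)\ge0$. Adding these shows that every point is umbilic. ∎

## IV. Almost global asymptotic stability

### A. Main result

**Definition 5.** A *certificate* for $\mathcal M$ is an operator $\mathcal L=X_0+\sum_{k=1}^mX_k^2$, with $X_0,\dots,X_m$ conformal, such that $\mathcal LD\le0$ and $\mathcal LD\not\equiv0$. It is *strict* if $\mathcal LD(p,q)<0$ whenever $p\ne q$.

**Theorem 6.** *Let $\mathcal M$ be a surface.*

1. *If $\mathcal M$ has no certificate, then for some network $V$ has a local minimum outside $\mathcal C$, and a nonempty open set of initial conditions fails to reach consensus.*
2. *If $\mathcal M$ has a certificate, then for every network all local minima of $V$ lie in $\mathcal C$.*
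3. *If $\mathcal M$ has a strict certificate, then it is synchronizing.*

The proof occupies the rest of this section. We begin with two lemmas on certificates.

### B. Stationary area

**Lemma 7.** *Let $X_0,\dots,X_m$ be conformal. If $\mathcal LD\le0$, then $\mathcal L\mu=0$. If $\mathcal L\mu=0$, then $\mathcal LD$ and its derivatives of order at most three vanish on the diagonal of $\mathcal M^2$.*

*Proof.* A conformal field $X$ sends $fg$ to $\operatorname{div}(fX)g$ and $f\mu$ to $\operatorname{div}(fX)\mu$. Hence $\mathcal Lg=hg$ and $\mathcal L\mu=h\mu$ with the same function $h$, and $\int h\mu=0$.

A function that vanishes with its differential on the diagonal has a quadratic Taylor term, which is a quadratic form on $T\mathcal M$. Taking this term commutes with diffeomorphisms of $\mathcal M$, and thus with Lie derivatives. The term of $D$ is $g$, so that of $\mathcal LD$ is $hg$.

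If $\mathcal LD\le0$, then $h\le0$, and so $h=0$. If $h=0$, the quadratic term vanishes. The cubic term vanishes because $\mathcal LD$ is even in $v$ in local coordinates $(\xi+v,\xi-v)$. ∎

Let $\Gamma_{\mathcal L}$ be the connected Lie group generated by the flows of $X_0,\dots,X_m$.

**Lemma 8.** *If $\mathcal L$ is a certificate, then $\Gamma_{\mathcal L}$ preserves no area form and $\mathcal M$ is diffeomorphic to $\mathcal S^2$. Moreover, the closure of every orbit of $\Gamma_{\mathcal L}$ in $\mathcal M^N$ meets $\mathcal C$.*

*Proof.* If $\omega$ were an invariant area form, then $\mathcal LD$ would have integral zero against $\omega\otimes\omega$, contrary to Definition 5. A compact group has an invariant area form, so $\Gamma_{\mathcal L}$ is not relatively compact. Hence $\mathcal M$ is conformally the Riemann sphere. Let $x\in\mathcal M^N$ and consider the fixed points of $\Gamma_{\mathcal L}$ on $\mathcal M$.

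Suppose there is none. A divergent sequence in $\mathrm{PSL}_2(\mathbb C)$ has a subsequence that converges to a constant away from one point $p$. Take such a sequence $h_n$ in $\Gamma_{\mathcal L}$. Each set $\{h:hx_i=p\}$ is a proper analytic subset of $\Gamma_{\mathcal L}$. For $h$ outside their union, $h_nhx$ tends to $\mathcal C$.

Suppose there is exactly one, say $\infty$. Then $\Gamma_{\mathcal L}$ is a group of affine maps of $\mathbb C$ with no common finite fixed point. If it is abelian, it consists of translations. Otherwise some commutator is a nontrivial translation. The powers of a nontrivial translation send every point to $\infty$.

Suppose there are two, say $0$ and $\infty$. In the coordinate $e^{t+i\theta}$, the fields $X_k$ are constant combinations of $\partial_t$ and $\partial_\theta$. Write $\mu=\varrho\,dt\,d\theta$, where $\varrho$ and its derivatives decay exponentially. Lemma 7 gives $\mathcal L\varrho=0$. Multiplying by $\varrho$ and integrating gives $X_k\varrho=0$ for $k\ge1$, and then $X_0\varrho=0$. Thus $\mu$ is invariant, which is impossible. ∎

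### C. Sufficiency

*Proof of Theorem 6, parts 2 and 3.* Note that $\mathcal LV\le0$. Let $x$ be a local minimum. Start the diffusion $x_t$ with generator $\mathcal L$ at $x$, and stop it when it leaves a small neighborhood on which $V\ge V(x)$. Then $V(x_t)-V(x)$ is a nonnegative supermartingale that starts at zero, so it vanishes.

If a smooth function $u$ vanishes along the stopped process, then Itô's formula shows that $X_ku$, $k\ge1$, and $\mathcal Lu$ do too. Repeating the argument, so do $X_k^2u$ and hence $X_0u$. By induction, all iterated derivatives of $V$ along $X_0,\dots,X_m$ vanish at $x$. The analytic function $h\mapsto V(hx)$ is therefore constant on $\Gamma_{\mathcal L}$. Lemma 8 gives $V(x)=0$.

Now let $\mathcal L$ be strict. At an equilibrium $x\notin\mathcal C$,

$$\sum_{k\ge1}\operatorname{Hess}V(X_k,X_k)=\mathcal LV(x)<0,$$

so the linearized flow has a positive eigenvalue. We conclude as in [1, Section IV-B]. Every trajectory converges to a single equilibrium, by Łojasiewicz's theorem. The trajectories that converge to equilibria with a positive eigenvalue form a null set, by the center-stable manifold theorem. Finally, $V$ is a Lyapunov function for $\mathcal C$. ∎

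### D. Necessity

*Proof of Theorem 6, part 1.* Assume that no network has the two stated properties. We construct a certificate in five steps.

Let $\mathfrak k$ be the space of smooth fields $Z$ with $ZD=0$. It is the Lie algebra of the compact group of Euclidean isometries that preserve $\mathcal M$. Fix a small $\delta>0$ and a finite set $\mathcal P_0\subset\mathcal M$ that affinely spans $\mathbb R^3$. Take $\mathcal P_0$ so dense that for every $p\in\mathcal M$ and $v\in T_p\mathcal M$, some $q\in\mathcal P_0$ satisfies

$$\|p-q\|\le2\delta,\qquad\langle p-q,v\rangle\ge\tfrac\delta2\|v\|.\tag{3}$$

Call a family of tangent vectors $(v_p)$ *reduced* if $\sum_{p\in\mathcal P_0}\langle v_p,Z(p)\rangle=0$ for all $Z\in\mathfrak k$.

*Step 1: duality on finite sets.* Let $\mathcal P\supset\mathcal P_0$ be finite, and let $x$ be the configuration with one agent at each point of $\mathcal P$. The reduced vectors form a complement $W$ to the tangent space of the isometry orbit of $x$. Write $D_e$ for the squared distance of a pair $e$ of agents. Consider the cone of weights $a_e\ge0$ such that $\sum a_e\,dD_e=0$ at $x$.

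Suppose that for some such weights $\sum a_e\operatorname{Hess}D_e$ is positive definite on $W$. Then the orbit of $x$ is a nondegenerate manifold of local minima, so it has arbitrarily small forward invariant neighborhoods. Take a connected component, with at least one edge, of the graph of positive weights. It is a network with both stated properties, contrary to assumption.

The cone of these Hessians can therefore be separated from the open cone of positive definite forms on $W$. This yields finitely many $v_k\in W$, not all zero, such that

$$\sum_ea_e\sum_k\operatorname{Hess}D_e(v_k,v_k)\le0$$

for all weights in the cone. By Farkas' lemma, there is a tangent vector $b$ with $\sum_k\operatorname{Hess}D_e(v_k,v_k)+dD_e(b)\le0$ for every $e$. Subtracting an element of $\mathfrak k$ makes $b$ reduced. Put $Y_p=(v_{k,p})_k$ and $U_p=b_p+\sum_k\mathrm{II}(v_{k,p},v_{k,p})$. Then

$$\|Y_p-Y_q\|^2+\langle p-q,U_p-U_q\rangle\le0\quad\text{for all }p,q\in\mathcal P.\tag{4}$$

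*Step 2: passage to the whole surface.* Below, $C$ denotes constants independent of $\mathcal P$. The component of $p-q$ normal at $p$ is $O(\|p-q\|^2)$, so

$$|\langle p-q,U_p-b_p\rangle|\le C\|p-q\|^2\|Y_p\|^2,\tag{5}$$

with a constant that depends only on $\mathcal M$. Apply (4) with $q$ chosen by (3) for $v=b_p$. For small $\delta$ this gives

$$\tfrac14\|Y_p\|^2+\tfrac\delta2\|b_p\|\le\|Y_q\|^2+2\delta\|U_q\|.$$

Thus $(Y,b)$ does not vanish identically on $\mathcal P_0$. Rescale so that

$$\sum_{p\in\mathcal P_0}\big(\|Y_p\|^2+\|b_p\|\big)=1.\tag{6}$$

Then $Y$ and $b$ are bounded independently of $\mathcal P$.

Tangency, reducedness, (4) and (6) are closed conditions on the vectors $b_p$ and the $3\times3$ matrices $Y_pY_q^\top$. By Tychonoff's theorem, these quantities converge pointwise along a subnet of the finite sets $\mathcal P$. The limit kernel is positive semidefinite, so it factors as $Y_pY_q^\top$ through a Hilbert space.

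Now (4) holds on all of $\mathcal M$. It gives $\|Y_p-Y_q\|^2\le C\|p-q\|$, so the Hilbert space can be taken separable. In an orthonormal basis, $Y=(X_k)_{k\ge1}$ is a sequence of continuous reduced tangent fields.

By (4) and (5), the bounded field $b$ satisfies $\langle p-q,b_p-b_q\rangle\le C\|p-q\|^2$. For a local parametrization $f$, the map $\xi\mapsto C'\xi-df(\xi)^\top b_{f(\xi)}$ is therefore monotone when $C'$ is large. A monotone map on an open subset of $\mathbb R^2$ is continuous almost everywhere [14]. Hence $b$ is measurable.

*Step 3: the fields $X_k$ are conformal.* Let $k_\varepsilon(p,q)=4/(\pi\varepsilon^4)$ when the geodesic distance is less than $\varepsilon$, and $k_\varepsilon=0$ otherwise. Taylor expansion in normal coordinates gives

$$\int k_\varepsilon(p,q)(q-p)\,\mu(dq)\to\tfrac12\operatorname{tr}\mathrm{II}(p)$$

uniformly in $p$. Integrate (4) against $k_\varepsilon$. Since $b$ is tangent,

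$$\limsup_{\varepsilon\to0}\iint k_\varepsilon\|Y_p-Y_q\|^2\le\sum_k\int\langle\operatorname{tr}\mathrm{II},\mathrm{II}(X_k,X_k)\rangle\,\mu.$$

For $u\in L^2$, the integral $\iint k_\varepsilon|u(p)-u(q)|^2$ tends to $\int\|du\|^2\mu$ if $u\in H^1$, and to infinity otherwise ([15], applied in small charts). By Fatou's lemma, each $X_k$ lies in $H^1$, and the left sides of (1) for these fields have a nonpositive sum. So every $X_k$ is conformal. The conformal fields form a finite dimensional space, so after an orthogonal change of basis only $X_1,\dots,X_m$ are nonzero.

*Step 4: the drift is conformal.* Put $X_0=b-\sum_{k\ge1}\nabla_{X_k}X_k$. Then (4) reads

$$2\langle p-q,X_0(p)-X_0(q)\rangle+\sum_{k\ge1}X_k^2D(p,q)\le0.\tag{7}$$

As in Lemma 7, $\sum_{k\ge1}X_k^2g=hg$ with $\int h\mu=0$. Set $p=f(\xi+\varepsilon v)$ and $q=f(\xi)$ in (7), divide by $\varepsilon^2$, and let $\varepsilon\to0$ in the sense of distributions in $\xi$. This gives $X_0g+hg\le0$.

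Thus $X_0g+hg$ is a negative semidefinite tensor valued measure. Its trace $2(\operatorname{div}X_0+h)$ has total mass zero, so the measure vanishes. Hence $X_0$ agrees almost everywhere with a smooth conformal field $\tilde X_0$.

For any fixed $p$, (7) gives $\langle p-q,X_0(p)-\tilde X_0(q)\rangle\le C\|p-q\|^2$ for almost all $q$, and thus for all $q$. Letting $q\to p$ from every direction shows that $X_0(p)=\tilde X_0(p)$. So $\mathcal L=X_0+\sum X_k^2$ is built from conformal fields and satisfies $\mathcal LD\le0$.

*Step 5: nontriviality.* Suppose $\mathcal LD\equiv0$. Take finitely many numbers $\sigma_p$ with $\sum\sigma_p=0$ and $\sum\sigma_pp=0$. Summing (2) against $\sigma_p\sigma_q$ gives $\sum\sigma_pY_p=0$. Hence each $X_k$, $k\ge1$, is the restriction of an affine map.

Every plane is parallel to some tangent plane of $\mathcal M$. Conformality therefore makes the symmetric part of the linear part of $X_k$ a multiple of $I$. This multiple is zero because $\int(\operatorname{div}X_k)\mu=0$. So $X_k$ lies in $\mathfrak k$ and is reduced, which gives $X_k=0$. Then $b=X_0$ also lies in $\mathfrak k$ and is reduced. This contradicts (6). ∎

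## V. Convex surfaces

### A. Deformations of the sphere

Let $g_0,\mu_0,\Delta$ be the metric, area form and Laplacian of the unit sphere, and let $x_1,x_2,x_3$ now denote its coordinates. The conformal fields are spanned by the rotations $R_j=(x\times\partial)_j$ and the gradients $G_j=\operatorname{grad}x_j$.

Write $\hat X\rho=\operatorname{div}(\rho X)$, so that $X(\rho\mu_0)=(\hat X\rho)\mu_0$. Let $\mathcal A$ be the span of the operators $\hat X$ and $\hat X\hat Z$ with $X,Z$ conformal. We have $\hat R_j=R_j$ and

$$\sum R_j^2=\sum\hat G_j^2=\Delta,\qquad\sum\hat G_jR_j=0.\tag{8}$$

An operator $L\in\mathcal A$ near $\Delta$ is elliptic, has range in the functions of mean zero, and is invertible on them. So $L\rho=0$ has a unique solution $\rho_L$ of mean one. By elliptic regularity, $\rho_L$ is analytic and depends continuously on $L$ in $C^\infty$. In particular, $\rho_Lg_0$ is a metric of positive curvature.

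We use the solution of Weyl's problem. A smooth metric of positive curvature on $\mathcal S^2$ is induced by an embedding as a convex surface [17]. The embedding is unique up to congruence, by Cohn-Vossen's theorem. It is analytic if the metric is [16], and locally it can be chosen to depend continuously on the metric in $C^\infty$ [18, Section III.2.1]. Let $\mathcal M_L$ be the surface obtained from $\rho_Lg_0$.

Let $\mathfrak S$ be the space of synchronizing surfaces with the $C^\infty$ topology, modulo similarities.

**Theorem 9.** *The space $\mathcal A$ has dimension 25, and the following hold.*

1. *Every synchronizing surface is isometric to $(\mathcal S^2,\rho g_0)$, where $\rho$ spans the kernel in $C^\infty$ of some $L\in\mathcal A$.*
2. *The surface $\mathcal M_L$ is synchronizing for every $L$ in a neighborhood of $\Delta$.*
3. *Every neighborhood of the round sphere in $\mathfrak S$ contains an open subset of $\mathfrak S$ that is homeomorphic to $\mathbb R^{18}$.*

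The dimension cannot be found by linearizing at $\Delta$, where $L\mapsto\rho_L$ has rank only 8. We need the following lemma.

**Lemma 10.** *We have $\dim\mathcal A=25$. Arbitrarily close to $\Delta$ there are operators $L$ such that $\{L'\in\mathcal A:L'\rho_L=0\}=\mathbb RL$.*

*Proof.* Let $\mathcal H_l$ be the spherical harmonics of degree $l$. Each $R_j$ preserves $\mathcal H_l$. For a homogeneous harmonic polynomial $u$ of degree $l$,

$$\hat G_iu=\partial_iu-(l+2)x_iu\in\mathcal H_{l-1}\oplus\mathcal H_{l+1}.$$

Identify $\mathcal H_l$ with the forms of degree $l$ on the complex cone $x_1^2+x_2^2+x_3^2=0$. The degree raising part of $\hat G_i$ is then multiplication by $-(l+2)x_i$.

By (8) and the commutation relations, $\mathcal A$ is spanned by two families. The first consists of the $\hat G_i$ and the traceless symmetric combinations of the $\hat G_i\hat G_j$. The map $L\mapsto L1$ sends its span isomorphically onto $\mathcal H_1\oplus\mathcal H_2$, which has dimension 8. The second family, $\mathcal A_0$, annihilates constants and consists of

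$$\Lambda+\sum c_{ij}\hat G_iR_j,\qquad\Lambda=\sum s_{ij}R_iR_j+\sum v_jR_j,$$

with $s$ symmetric and $c$ traceless. It has 17 coefficients.

Let $T=\hat G_2R_1-\hat G_1R_2$ and $L_\eta=\Delta+\eta T$. Let $u$ be the solution of mean zero of $L_\eta u=-3(x_1^2-x_2^2)$. On the cone, $x_1R_2-x_2R_1=x_3E$, where $E$ is the Euler field. So the raising part of $T$ on $\mathcal H_l$ is multiplication by $l(l+2)x_3$. The Neumann series shows that for $l\ge2$ the component of $u$ in $\mathcal H_l$ is $\eta^{l-2}(u_l+O(\eta))$, where

$$u_l=\frac{x_3^l\varphi}{l},\qquad\varphi=\frac{x_1^2-x_2^2}{x_3^2}.$$

*Claim.* For small $\eta\ne0$, the coefficients $(s,v,c)$ for which $(\Lambda+\eta\sum c_{ij}\hat G_iR_j)u$ has no components of degree at least three form a line.

One such line corresponds to $L_\eta$. Divide the component of degree $l+1$ by $\eta^{l-1}$ and let $\eta\to0$. With $Z=\sum c_{ij}x_iR_j$, the limiting equations on the cone are

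$$l\,\Lambda(x_3^{l+1}\varphi)=(l+1)(l+2)\,Z(x_3^l\varphi),\qquad l\ge2.\tag{9}$$

Since rank is lower semicontinuous, it suffices to show that the solutions of (9) form a line.

After division by $x_3^l$, (9) is a polynomial identity in $l$. Setting $l=0$ gives $Z\varphi=0$. Thus $Z=(c^\top x)\times x$ is parallel to $x$ on the cone, which means that $x^\top cx=0$ there. As $c$ is traceless, it is skew. Then $Z=kE$ for a linear form $k$ that determines $c$, and (9) becomes

$$\Lambda(x_3^n\varphi)=n(n+1)\,k\,x_3^{n-1}\varphi\quad\text{for all }n.$$

The coefficient of $n^2$ gives $s_{11}x_2^2-2s_{12}x_1x_2+s_{22}x_1^2=kx_3$ on the cone. Hence $s_{11}=s_{22}$, $s_{12}=0$ and $k=-s_{11}x_3$.

Subtract a multiple of the known solution so that $s_{11}=0$. Then $c=0$ and $\Lambda=\sum\alpha_jR_jR_3+\sum\beta_jR_j$, where $(\alpha,\beta)$ determines $(s,v)$. The coefficient of $n$ gives

$$4x_1x_2(\alpha_1x_2-\alpha_2x_1)=(x_1^2-x_2^2)(\beta_1x_2-\beta_2x_1).$$

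This is an identity in $x_1,x_2$, and the two quadratic factors are coprime. So $\alpha_1=\alpha_2=\beta_1=\beta_2=0$. Finally, $\Lambda\varphi=0$ gives $\alpha_3(x_1^2-x_2^2)+\beta_3x_1x_2=0$, so $\alpha_3=\beta_3=0$. This proves the claim.

Since $L_\eta\neq0$, the claim also shows that the 17 coefficients are independent. Hence $\dim\mathcal A=17+8=25$.

Fix a small $\eta\neq0$. Choose $L^1\in\mathcal A$ with $L^11=3(x_1^2-x_2^2)$, and put $L=L_\eta+\varepsilon L^1$. Then $\rho_L=1+\varepsilon u+O(\varepsilon^2)$. Suppose that $\rho_L$ is annihilated by a two-dimensional subspace of $\mathcal A$ along a sequence $\varepsilon\to0$. Pass to a limit subspace. Each of its elements $L'$ satisfies $L'1=0$, so it lies in $\mathcal A_0$.

Because $\mathcal A1=\mathcal H_1\oplus\mathcal H_2$, the components of degree at least three in the annihilation equations can be divided by $\varepsilon$ before taking the limit. So $L'u$ has no such components. This contradicts the claim. ∎

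*Proof of Theorem 9.* *Part 1.* Theorem 6 provides a certificate $\mathcal L$. By Lemmas 7 and 8, $g=\rho g_0$ in a conformal parametrization, and $L=\hat X_0+\sum\hat X_k^2$ annihilates $\rho$. Suppose that also $L(h\rho)=0$. Integrating

$$\mathcal L(h^2\mu)=2h\mathcal L(h\mu)-h^2\mathcal L\mu+2\sum_{k\ge1}(X_kh)^2\mu$$

gives $X_kh=0$ for $k\ge1$, and then $X_0h=0$. Thus $h$ is invariant under $\Gamma_{\mathcal L}$. It is constant by Lemma 8 with $N=2$.

*Part 2.* On the unit sphere, denote the squared chord by $D_0$. Then $R_jD_0=0$ and $G_jD_0=-(p_j+q_j)D_0$. So $\mathcal L_0=\frac12\sum(R_j^2+G_j^2)$ satisfies

$$\mathcal L_0D_0=\tfrac12\big(\|p+q\|^2-4\big)D_0=-\tfrac12D_0^2.$$

In the basis $R_j,\hat G_j$, an operator $L$ near $\Delta$ can be written with a symmetric matrix of second order coefficients near $I/2$ and a small first order term. Taking the square root of that matrix gives $L=\hat X_0+\sum_{k=1}^6\hat X_k^2$, where $\mathcal L=X_0+\sum X_k^2$ is near $\mathcal L_0$.

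Pull the squared chord $D$ of $\mathcal M_L$ back to $\mathcal S^2\times\mathcal S^2$. As $L\to\Delta$, we have $\mathcal LD\to\mathcal L_0D_0$ in $C^4$. Both functions vanish to fourth order on the diagonal, by Lemma 7. Taylor's theorem gives $|\mathcal LD-\mathcal L_0D_0|\le\frac14D_0^2$ for $L$ close to $\Delta$. So $\mathcal L$ is a strict certificate.

*Part 3.* Consider the classes $[L]$ in a small neighborhood of $[\Delta]$ that have the property in Lemma 10. They form a nonempty open subset $\mathcal U$ of the 24-dimensional projective space of $\mathcal A$.

The six-dimensional conformal group $\Gamma$ acts on $\mathcal A$ by conjugation. On $\Gamma\mathcal U$, the map $[L]\mapsto\rho_L\mu_0$ is continuous, injective and equivariant. The action on area forms is proper, since a divergent sequence in $\Gamma$ concentrates their mass at a point. Hence the action on $\Gamma\mathcal U$ is proper. Its stabilizers are finite, since a conformal field preserving $\rho_L\mu_0$ would be an annihilator independent of $L$. Therefore $\Gamma\mathcal U/\Gamma$ is an orbifold of dimension 18, and it contains open sets homeomorphic to $\mathbb R^{18}$.

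The map $[L]\mapsto\mathcal M_L$ from this quotient to $\mathfrak S$ is continuous. It is injective because similarities are conformal. It remains to show that it is open.

Let synchronizing surfaces $\mathcal M_n$ converge to $\mathcal M_L$. By continuity of uniformization, their normalized conformal factors can be chosen so that $\rho_n\to\rho_L$. Part 1 gives operators $L_n$ of unit norm with $L_n\rho_n=0$. Every limit of the $L_n$ annihilates $\rho_L$, so $[L_n]\to[L]$. For large $n$, Cohn-Vossen's theorem shows that $\mathcal M_n$ is similar to the surface associated with $[L_n]\in\mathcal U$. ∎

### B. Surfaces of revolution

For $A,B>0$, define $\phi:\mathbb R\to(0,\pi)$, $r>0$ and $z$ by

$$\tan^2\frac\phi2=\frac{e^{2t}+A}{e^{-2t}+B},\qquad r'=r\cos\phi,\qquad z'=r\sin\phi.\tag{10}$$

Let $\mathcal M_{A,B}$ be the closure of the image of $f(t,\theta)=(re^{i\theta},z)\in\mathbb C\times\mathbb R$. Its metric is $r^2(dt^2+d\theta^2)$. Near $t=-\infty$, both $e^{-t}r>0$ and $z$ are analytic functions of $e^{2t}$, and similarly at the other pole. So $\mathcal M_{A,B}$ is an analytic surface. It is convex because $\phi$ increases from $0$ to $\pi$.

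Write $c=\cos\phi$ and $s=\sin\phi$. The ratio of the meridian curvature to the other principal curvature is $\nu=\phi'/s$. From (10),

$$\nu=\nu_++\nu_-=1-\frac{AB-1}{(e^{2t}+A)(e^{-2t}+B)},\qquad\nu_+=\frac{e^{2t}}{e^{2t}+A},\quad\nu_-=\frac{e^{-2t}}{e^{-2t}+B}.\tag{11}$$

Call a surface of revolution *oblate* if this curvature ratio exceeds one everywhere off the axis. Then $\mathcal M_{A,B}$ is oblate exactly when $AB<1$, and round exactly when $AB=1$.

**Theorem 11.** *Every synchronizing surface of revolution is similar to some $\mathcal M_{A,B}$. If $AB\ge1$, then $\mathcal M_{A,B}$ is synchronizing. Hence a surface of revolution that is not oblate is synchronizing if and only if it is similar to some $\mathcal M_{A,B}$ with $AB\ge1$.*

For $A=B>1$, the metric is proportional to $(dt^2+d\theta^2)/(\cosh2t+A)$. These are the time slices of the King–Rosenau, or sausage, solution of the Ricci flow [19]–[21]. Their ratio of length to width is unbounded as $A\to\infty$.

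We need some notation and two lemmas. Let $C=\cosh t$, $S=\sinh t$, and

$$\gamma=\tfrac14(A+B+2),\qquad a=S^2+\gamma,\qquad P=C+cS>0,\qquad w=rP,\qquad v=r(C-cS).$$

A subscript $z$ denotes the derivative $(rs)^{-1}d/dt$. Note that $r$ is a strictly concave function of $z$. For an interval $I=[z_1,z_2]$ strictly between the poles, write $h_i=h(z_i)$ and $[h]=h_2-h_1$, and define

$$J(h)=|I|\int_Ir^2h_z^2\,dz-r_1r_2[h]^2,$$

$$\operatorname{Var}(h)=|I|\int_I\|h\|^2dz-\Big\|\int_Ih\,dz\Big\|^2=\frac12\iint_{I^2}\|h(z)-h(\tilde z)\|^2\,dz\,d\tilde z.$$

**Lemma 12.** *If $\tilde h_z=(r^2h_z)_z/r$, then $J(h)\ge\operatorname{Var}(\tilde h)\ge0$. If $[h]\ne0$, then $J(h)>0$.*

*Proof.* We may assume $\int_I\tilde h=0$. Put $k=r^{-1}\int_{z_1}^z\tilde h$, which vanishes at both ends of $I$. Integration by parts gives

$$\int r^2h_zk_z=\int\tilde h^2,\qquad\int r^2k_z^2=\int\tilde h^2+\int rr_{zz}k^2\le\int\tilde h^2.$$

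By the Cauchy–Schwarz inequality,

$$[h]^2\le\int r^{-2}\int r^2(h-k)_z^2\le\int r^{-2}\Big(\int r^2h_z^2-\int\tilde h^2\Big).$$

Comparing $r$ with its linear interpolant gives $\int r^{-2}<|I|/(r_1r_2)$. Both assertions follow. ∎

**Lemma 13.** *If $AB\ge1$, then $\Psi=w_z+\frac13v_z-\frac23\sqrt\gamma\,(rs)_z$ is nondecreasing.*

*Proof.* By (11), $0<\nu\le1$. From $c'=-\nu s^2$ and $s'=\nu sc$, we get $v_z=(1+\nu)sS$ and $(rs)_z=(1+\nu)c$. Since $w=2rC-v$,

$$\Psi=2\,\frac{cC+S}{s}-\frac23(1+\nu)(sS+\sqrt\gamma\,c).$$

Define $\chi\in(0,\pi)$ by $\nu_+=\nu\sin^2(\chi/2)$, and put

$$\lambda=\sqrt{a\nu},\qquad\psi=\tfrac12(\phi+\chi),\qquad\sigma=\sin\psi>0,\qquad\tau=\cos\tfrac12(\phi-\chi)>0,\qquad\omega=\sqrt\gamma/\lambda.$$

We have $e^{2t}+A=4a\sin^2(\phi/2)$ and $e^{-2t}+B=4a\cos^2(\phi/2)$. Hence $e^t=2\lambda\sin\frac\phi2\sin\frac\chi2$ and $e^{-t}=2\lambda\cos\frac\phi2\cos\frac\chi2$. It follows that

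$$C=\lambda\tau,\qquad S=-\lambda\cos\psi,\qquad P=\lambda s\sigma,\qquad\nu(\omega^2-\sigma^2)=1-\nu.$$

Differentiation gives

$$\Big(\frac{cC+S}{s}\Big)'=\frac{(1-\nu)P}{s},\qquad\nu'=2(\nu_+-\nu_-)(1-\nu)=-2\nu(1-\nu)\cos\chi,$$

$$(sS+\sqrt\gamma\,c)'=s\big((1-\nu)C+\nu(P-\sqrt\gamma\,s)\big)=(1-\nu)\lambda s\Big(\tau-\frac{s}{\sigma+\omega}\Big).$$

Thus $\Psi'=\frac23(1-\nu)\lambda\mathcal B$, where

$$\mathcal B=3\sigma+2\nu\cos\chi\,(\omega c-s\cos\psi)-(1+\nu)s\Big(\tau-\frac s{\sigma+\omega}\Big).$$

Substitute the identities $c\cos\chi=\tau^2-\sigma^2$, $\cos\chi\cos\psi=\tau-\sigma\sin\chi$ and $s\sin\chi=\sigma^2+\tau^2-1$. The result is

$$\mathcal B=\sigma\big(3-2\nu-2\nu\sigma(\omega-\sigma)+2\nu\tau^2\big)+\Big(2\nu\omega\tau^2+\frac{(1+\nu)s^2}{\sigma+\omega}\Big)-(1+3\nu)s\tau.$$

In the first term, $2\nu\sigma(\omega-\sigma)\le\nu(\omega^2-\sigma^2)=1-\nu$. Since $\omega\ge\sigma$, the second term is at least

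$$2\nu\omega\tau^2+\nu s^2/\omega\ge2\sqrt2\,\nu s\tau\ge\tfrac52\nu s\tau.$$

Finally, $s\le s+\sin\chi=2\sigma\tau$. Therefore

$$\mathcal B\ge\sigma(2-\nu+2\nu\tau^2)-(2+\nu)\sigma\tau^2=\sigma(2-\nu)(1-\tau^2)\ge0.\qquad∎$$

*Proof of Theorem 11.* *Sufficiency.* Let $AB\ge1$ and $\beta=(B-A)/2$. With $\zeta=t+i\theta$, the conformal fields are those for which $X\zeta$ is a complex combination of $e^{-\zeta},1,e^\zeta$. Choose

$$X_0\zeta=-\beta,\qquad X_1\zeta=\sinh\zeta,\qquad X_2\zeta=i\cosh\zeta,\qquad X_3\zeta=\sqrt\gamma.$$

On functions of one point, $\mathcal L=a\partial_t^2+C^2\partial_\theta^2-\beta\partial_t$. The condition $\mathcal L\mu=0$ means that $\int(\sum_{k\ge1}X_k^2-X_0)h\,\mu=0$ for all $h$, that is, $(ar^2)''=\beta(r^2)'$. It holds because (10) gives $2ac=\beta-a'$, so that $(ar^2)'=\beta r^2$.

We have $\mathcal Lf=(r\ell e^{i\theta},\Lambda)$ for real functions $\ell(t),\Lambda(t)$, and

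$$X_1f=\big(\tfrac12(we^{2i\theta}-v),\ rsS\cos\theta\big),\qquad X_2f=\big(\tfrac i2(we^{2i\theta}+v),\ -rsS\sin\theta\big),$$

$$X_3f=\sqrt\gamma\,(rce^{i\theta},\ rs).$$

Put $\mathbf m=(\sqrt\gamma\,c,\ sS,\ \sqrt2P)$ and $\mathbf y=(v/\sqrt2,\ \sqrt\gamma\,rs)$. Take two points off the axis with $z_1\le z_2$, and let $\eta=1-\cos(\theta_1-\theta_2)$. Formula (2) becomes

$$\begin{aligned}\tfrac12\mathcal LD={}&\|[r\mathbf m]\|^2+[r][r\ell]+\|[\mathbf y]\|^2-\tfrac32[w]^2+[z][\Lambda]\\&+r_1r_2\big(2\langle\mathbf m_1,\mathbf m_2\rangle+\ell_1+\ell_2\big)\eta-2w_1w_2\eta^2.\end{aligned}$$

By Lemma 7, the quadratic Taylor term on the diagonal vanishes. Along parallels this gives $\ell=-\|\mathbf m\|^2$, so the first two terms add up to $r_1r_2\|[\mathbf m]\|^2$. Along meridians it then gives

$$-\Lambda_z=r^2\|\mathbf m_z\|^2+\|\mathbf y_z\|^2-\tfrac32w_z^2.$$

Substituting both relations,

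$$\begin{aligned}-\tfrac12\mathcal LD={}&\gamma J(c)+J(sS)+\Big(2J(P)+\operatorname{Var}(\mathbf y_z)-\tfrac32\operatorname{Var}(w_z)\Big)\\&+r_1r_2\|[\mathbf m]\|^2\eta+2w_1w_2\eta^2.\end{aligned}\tag{12}$$

We show that the large bracket is nonnegative. Lemma 12 gives $J(P)\ge\operatorname{Var}(\tilde P)$, where $\tilde P_z=w_{zz}-r_{zz}P\ge w_{zz}$. By the double integral formula for $\operatorname{Var}$, it suffices to prove that the increments over every subinterval satisfy

$$\tfrac32[w_z]^2\le2[\tilde P]^2+\|[\mathbf y_z]\|^2.$$

If $[w_z]\ge0$, this follows from $[\tilde P]\ge[w_z]$. If $[w_z]<0$, then Lemma 13 gives

$$0<-[w_z]\le\big\langle(\tfrac{\sqrt2}3,-\tfrac23),[\mathbf y_z]\big\rangle\le\sqrt{2/3}\,\|[\mathbf y_z]\|.$$

So (12) and Lemma 12 yield

$$-\tfrac12\mathcal LD\ge\gamma J(c)+2w_1w_2\eta^2.$$

Since $c$ is strictly decreasing, the right side is positive for distinct points off the axis. If an end of a nondegenerate interval $I$ tends to a pole, then $J(c)$ tends to $|I|\int_Ir^2c_z^2\,dz>0$. Hence $\mathcal L$ is a strict certificate, and Theorem 6 applies.

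*Necessity.* A synchronizing surface of revolution has a certificate $\mathcal L$, so it is diffeomorphic to a sphere. Parametrize it by $(r(t)e^{i\theta},z(t))$ with metric $r^2(dt^2+d\theta^2)$. Then $c=r'/r$ lies in $[-1,1]$ and tends to $\mp1$ as $t\to\pm\infty$.

For a conformal field $X$, the function $X^2\zeta=\frac12\frac{d}{d\zeta}(X\zeta)^2$ has mean zero in $\theta$. The mean of $X_0t$ is a constant $-\beta$. The mean of $\sum_{k\ge1}(X_kt)^2$ is a nonnegative function

$$a(t)=a_+e^{2t}+a_0+a_-e^{-2t},\qquad a_\pm\ge0.$$

If $a\equiv0$, the fields $X_k$, $k\ge1$, are multiples of $\partial_\theta$. Then they preserve $\mu$, and so does $X_0$ by Lemma 7. This contradicts Lemma 8, so $a\not\equiv0$.

Testing $\mathcal L\mu=0$ on functions of $t$ gives $(ar^2)''=\beta(r^2)'$. Both $(ar^2)'$ and $r^2$ tend to zero at the poles. Hence $2ac=\beta-a'$, or equivalently

$$2a(1-c)=4a_+e^{2t}+2a_0-\beta,\qquad2a(1+c)=4a_-e^{-2t}+2a_0+\beta.\tag{13}$$

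If $a_-=0$, letting $t\to-\infty$ gives $\beta=2a_0$. Then $(1-c)/(1+c)$ is a multiple of $e^{2t}$, and the surface is a round sphere, similar to $\mathcal M_{1,1}$. The case $a_+=0$ is symmetric.

Otherwise, translate $t$ and rescale $\mathcal L$ so that $4a_\pm=1$. Put $A=2a_0-\beta$ and $B=2a_0+\beta$. The left sides of (13) are nonnegative, so $A,B\ge0$. Dividing the two equations gives (10), up to a reflection in $z$.

If $A=0$, then $|dz/dr|$ is asymptotic to a positive multiple of $r^2$ at the lower pole. This is impossible, since $z$ is a smooth even function of $r$ there. So $A>0$, and likewise $B>0$. ∎

For $A=B=1$, the operator used in the sufficiency proof acts on densities as $\Delta$. It annihilates the area form of $\mathcal M_{A,B}$ for all $A,B>0$. Theorem 9 therefore also covers the oblate surfaces with $(A,B)$ near $(1,1)$. We have not decided the remaining parameters with $AB<1$.
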